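\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.8in]{geometry}
\usepackage{times}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Zero-Error Compressive Phase Retrieval from $\OO(K)$ Measurements\\ Needs Superlinear Time for Very Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of decoding in compressive phase retrieval, where a $K$-sparse vector $x\in\C^n$ is to be recovered, up to a global phase, from $y=|Ax|$ and the matrix $A\in\C^{m\times n}$ is ours to choose. Sparse-graph schemes such as PhaseCode use $\OO(K)$ measurements and $\OO(K)$ operations, but they are allowed to fail. We prove that for very sparse signals this is unavoidable. Let $K$ be sufficiently large, let $m\geq K$, and suppose that $\log n\geq(\frac mK\log m)^{20}$. For $m=\OO(K)$, a signal length quasi-polynomial in $K$ is enough. Then for \emph{every} matrix $A$, a decoder that recovers all $K$-sparse signals exactly needs $\Omega(K\log K/\log\log K)$ operations on real numbers. This holds even if the decoder is told the support, may preprocess it without limit, and sees the phases of the measurements. The bound therefore applies to ordinary compressive sensing as well. It uses no complexity assumption, and no restriction on the depth of the computation or the size of its constants.

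We also give two upper bounds for decoders that are told the support. With $\OO(K)$ magnitude measurements, $\OO(K\log^2K)$ operations suffice for every $n$. With $\OO(K\log n)$ phase-aware measurements, $\OO(K\log\log K)$ operations suffice. Thus the lower bound is tight within a factor $\log K\log\log K$, and in the phase-aware case its hypothesis cannot be relaxed to allow $m=\OO(K\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In compressive phase retrieval, one observes the entrywise magnitudes $y=|Ax|$ of $m$ linear measurements of a $K$-sparse signal $x\in\C^n$. The task is to find $x$ up to a global phase. The problem models optical and other imaging systems whose detectors register only intensities. When $A$ can be designed, it becomes a coding problem, and one wants a code that is short, quick to decode and reliable. Pedarsani, Lee and Ramchandran \cite{PLR} set out these three goals, with about $4K$ measurements and $\OO(K)$ decoding time as the targets. The number $4K$ is the limit for recovering \emph{all} $K$-sparse signals: $4K-2$ generic measurements suffice \cite{WX}, and $4K-o(K)$ are necessary \cite{HMW}.

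The fastest decoders do not recover all signals. The SUPER algorithm of Cai \emph{et al.} \cite{SUPER} takes $\OO(K)$ measurements and $\OO(K\log K)$ time, and succeeds with high probability. PhaseCode \cite{PLR,PYLR} reduces the time to $\OO(K)$. Its irregular version recovers most of the signal from $4K(1+\epsilon)$ measurements once it has been seeded, and its two-layer version recovers the whole signal with high probability from $6K(1+\epsilon)$ measurements \cite{PLR}. Li and Nakos \cite{LN} obtain failure probability $\exp(-K^{a})$ in time $\OO(K^{1+a})$. Deterministic schemes based on Prony's method \cite{Nakos,BA} take superlinear time. This leaves a basic question. Can a better code combine the speed of PhaseCode with the zero-error guarantee to which the limit $4K$ refers?

Known lower bounds do not answer it. The standard bounds in sparse recovery concern the number of measurements; see for example \cite{DIPW}. Counting the comparisons needed to identify the support says nothing about decoders like PhaseCode, which read off a location with one inverse cosine. In algebraic complexity, Morgenstern's bound \cite{Mor} requires bounded constants. Strassen's degree bound \cite{Str} gives nothing once the support is fixed and the problem is linear. Connectivity arguments are limited by the existence of linear-size superconcentrators \cite{Val}.

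The closest earlier result is due to Shoup and Smolensky \cite{SS}. They prove that evaluation and interpolation at suitable $K$ points need size $\Omega(K\log K/\log d)$ in depth $d$. Kumar and Volk \cite{KV} develop their method for constant depth. These bounds restrict the depth, and they concern matrices that were chosen to be hard. In our problem the matrix is chosen by the code designer, who wants it to be easy.

\subsection{Main Contribution}\label{sec:main}

We show that the answer to the question is no when the signal is very sparse. Fix any constant $C\geq1$, and let $m\leq CK$ and $\log n\geq(C\log CK)^{20}$. Then for large $K$, every measurement matrix has a support on which exact decoding takes
\[
\Omega\Big(\frac{K\log K}{\log\log K}\Big)
\]
operations (Theorem \ref{thm:main}). To our knowledge, this is the first superlinear bound on the cost of computing the non-zero \emph{values} of a sparse signal that holds for all measurement matrices, with or without phases. The theorem also puts a floor, independent of $n$, under the failure probability of any faster randomized scheme. It concerns exact recovery, and it does not cover lengths $n$ that are polynomial in $K$.

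Two things make an arbitrary matrix difficult to handle. Its columns are just a finite set of vectors, with no algebraic structure to exploit. Moreover, there are more measurements than unknowns, so the decoder can discard a different part of the data for each support. The main step of the proof shows that fast decoding \emph{forces} algebraic structure. After we factor out a subspace that the decoders almost ignore, many columns of $A$ must lie on one irreducible variety of small dimension. On such a variety the columns can be moved so that they exchange places. A single small network would then realize every permutation by a change of weights, up to an error of low rank, and we show that no such network exists.

Several classical ideas enter the proof. Bounding the dimension of a space of polynomials in the weights of a circuit is the method of Shoup and Smolensky \cite{SS}; we apply it to minors in place of entries. Counting the permutations of a network goes back to Shannon \cite{Sha}. We also use extremal subspaces in the manner of Harder and Narasimhan \cite{HN}, an induction of Schwartz--Zippel type \cite{Sch}, and Kronecker's device of differentiating a generic projection (see \cite{GLS}).

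Our second contribution consists of two upper bounds, proved in Section \ref{sec:upper} with standard tools. They show how much room there is for improving the lower bound.

\section{Problem definition}\label{sec:def}

Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. The columns of $A$ are $a_1,\ldots,a_n$. For a set or tuple $S$ of indices, $A_S$ is the matrix of the corresponding columns. We write $\C^S$ for the space of signals supported in $S$.

A \emph{decoder} is a program for a random-access machine whose cells hold real numbers. Each of the following counts as one operation:
\begin{itemize}
\item an addition, subtraction, multiplication or division;
\item a square root, absolute value, floor, exponential or logarithm, or a trigonometric or inverse trigonometric function;
\item a comparison followed by a branch, or a memory access at a computed integer address.
\end{itemize}
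An illegal operation counts as a failure. The trigonometric decoding steps of PhaseCode take constant time on this machine. Since we are proving a lower bound, we give the decoder three further advantages.
\begin{itemize}
\item The measurements are already in memory. They may be $|Ax|$, or the real and imaginary parts of $Ax$. We call the second case \emph{phase-aware}.
\item The decoder is told the support $S$. Its program and its stored real constants may depend on $A$ and $S$ in any way, at no cost.
\item The decoder outputs $\re\hat x_j$ and $\im\hat x_j$ for $j\in S$. It \emph{succeeds} if $|\hat x_j|=|x_j|$ for all $j\in S$. Recovery up to a global phase implies success.
\end{itemize}

Call a set $S$ of size $K$ \emph{hard} for $A$ if every decoder that performs at most
\begin{equation}\label{eq:T}
T_K=\frac{K\log K}{150\log\log K}
\end{equation}
operations fails for Lebesgue-almost every $x\in\C^S$.

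\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ with the following property. Let $m\geq K\geq K_0$, put $\Lambda=\frac mK\log m$, and suppose that $\log n\geq\Lambda^{20}$. Then every $A\in\C^{m\times n}$ has a hard support. In fact, at least a fraction $2^{-K\Lambda^{20}}$ of all supports of size $K$ are hard.
\end{theorem}

We have not optimized the constants or the exponent, and $K_0$ is very large. Conditioning on the matrix and on the coins of the decoder gives the following statement about reliability.

\begin{corollary}
Let $K,m,n$ be as in Theorem \ref{thm:main}. Consider any random matrix $A$ and any randomized decoder that performs at most $T_K$ operations. Let $x$ be independent of both, with a uniformly random support of size $K$ and with values that have a density given the support. Then the probability of failure is at least $2^{-K\Lambda^{20}}$.
\end{corollary}

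\section{Lower bound based on linear circuits}\label{sec:lower}

A \emph{wiring} is a directed acyclic graph with designated input and output nodes, in which no edge enters an input. Placing a complex weight on each edge gives a \emph{linear circuit}, where each non-input node computes the weighted sum of its predecessors. With weight vector $w$, the circuit computes a matrix $B(w)$. An entry of $B(w)$ is the sum, over the paths from an input to an output, of the product of the weights along the path.

We will deduce Theorem \ref{thm:main} from the following statement.

\begin{theorem}\label{thm:circ}
Let $K$ exceed a suitable absolute constant. Let $m\geq K$, let $L\geq\frac mK\log m$ be an integer, and let $n\geq2^{L^{19}}$. For every $A\in\C^{m\times n}$ there is a set $S$ of size $K$ such that no linear circuit with at most
\[
s=\Big\lfloor\frac{K\log K}{20\log\log K}\Big\rfloor
\]
edges computes a left inverse of $A_S$.
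\end{theorem}

\subsection{From decoders to linear circuits}

The reduction differentiates the decoder. It adapts the usual elimination of nonlinear gates from the computation of linear forms \cite[Chapter 13]{BCS}. Let $\tilde A\in\R^{2m\times n}$ be obtained by stacking $\re A$ on $\im A$.

\begin{lemma}\label{lem:lin}
Let $|S|=K$. Suppose that a decoder with at most $T$ operations succeeds on a subset of $\C^S$ that is not a null set. Then a linear circuit with at most $6(T+K)$ edges computes a left inverse of $\tilde A_S$.
\end{lemma}

\begin{proof}
Up to a null set, $\C^S$ is a countable union of connected open regions with the following property: on each region, the decoder applies the same operations to the same cells, and every value is a real-analytic function of $x$. To see this, note first that $|(Ax)_i|$ either vanishes identically or is analytic off a complex hyperplane. Then proceed one operation at a time. An operation is singular, or changes its discrete outcome, only where an operand or the difference of two operands lies in a fixed closed discrete subset of $\R$. An analytic function on a region is either constant or takes such values only on a relatively closed null set. In the first case no subdivision is needed. In the second we delete the null set and pass to connected components.

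On some region, the decoder succeeds on a set of positive measure. By analyticity,
\begin{equation}\label{eq:mag}
(\re\hat x_j)^2+(\im\hat x_j)^2=|x_j|^2,\qquad j\in S,
\end{equation}
throughout that region. Fix a point $x$ in it with $\re x_j\neq0$ for all $j\in S$. Let $\partial$ denote the derivative at $x$ in a real direction $u\in\R^S$.

The derivative of a measurement is a linear combination of two entries of $\tilde A_Su$. The derivative of the result of an operation is a linear combination of the derivatives of at most two earlier values. Finally, \eqref{eq:mag} gives
\[
u_j=\frac{\re\hat x_j}{\re x_j}\,\partial\re\hat x_j+\frac{\im\hat x_j}{\re x_j}\,\partial\im\hat x_j .
\]
None of the coefficients depends on $u$. These relations therefore form a linear circuit that maps $\tilde A_Su$ to $u$. At most $2T+2K$ measurements occur in it, so it has at most $2(2T+2K)+2T+2K$ edges.
\end{proof}

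\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:circ}]
Let $L=\lceil\frac{2m}K\log2m\rceil$ and $n_0=2^{L^{19}}$. For large $K$ we have $L\leq3\Lambda$, hence $n_0\leq2^{\Lambda^{20}}\leq n$, and also $6(T_K+K)\leq s$. Apply Theorem \ref{thm:circ} to any $n_0$ columns of $\tilde A$. By Lemma \ref{lem:lin}, the resulting set $S$ is hard for $A$. A uniform support can be drawn by first choosing $n_0$ columns and then choosing $K$ of them. It is therefore hard with probability at least $n_0^{-K}\geq2^{-K\Lambda^{20}}$.
\end{proof}

\subsection{A small wiring cannot realize all permutations}

A path uses a given edge at most once. Hence, for each weight $w_i$, we can write $B(w)=B'+w_iuv^T$, where $B'$, $u$ and $v$ do not involve $w_i$. This form is preserved if we delete rows or multiply by a constant matrix. It follows that all minors of such matrices are \emph{multilinear}, that is, of degree at most one in each weight. In particular, with $s$ edges, the entries of $B(w)$ have total degree at most $s$.

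\begin{lemma}\label{lem:perm}
Let $\kappa=2^r\geq2$, and let $G(w)$ be a $\kappa\times\kappa$ matrix whose minors are multilinear polynomials in $w\in\C^s$. Suppose that for every permutation matrix $P$ there is a $w$ with $\rank(G(w)-P)\leq\kappa/40$. Then
\[
s\geq\frac{\kappa(r-3)}{2\log(r+1)} .
\]
\end{lemma}

\begin{proof}
Index the rows and columns by $\{0,1\}^r$, and let $I_\ell$ be the set of indices whose $\ell$-th bit is $1$. A permutation $\pi$ is determined by the sets $\pi(I_1),\ldots,\pi(I_r)$. Call $\pi$ and $\sigma$ \emph{close} if $|\pi(I_\ell)\,\triangle\,\sigma(I_\ell)|\leq\kappa/10$ for all $\ell$. The binary entropy of $1/10$ is below $1/2$, so each permutation is close to at most $2^{\kappa r/2}$ permutations. A greedy choice gives a family $\mathcal P$, no two of whose members are close, with
\[
|\mathcal P|\geq\kappa!\,2^{-\kappa r/2}\geq2^{\kappa(r-3)/2}.
\]

Put $b=\lfloor\kappa/40\rfloor$. Let $P_\pi$ have its ones in the positions $(\pi(i),i)$, and choose $w_\pi$ with $\rank(G(w_\pi)-P_\pi)\leq b$. Consider the block with rows $\pi(I_\ell)$ and columns $I_\ell$. In $G(w_\pi)$ this block has rank at least $\kappa/2-b$. So the block has a minor $f_{\pi,\ell}(w)$ of order $\kappa/2-b$ that is non-zero at $w_\pi$. Define $f_\pi=\prod_{\ell=1}^rf_{\pi,\ell}$.

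Let $\sigma\neq\pi$ be members of $\mathcal P$. For some $\ell$ we have $|\pi(I_\ell)\setminus\sigma(I_\ell)|>\kappa/20\geq2b$. In $G(w_\sigma)$, the same block then has rank at most
\[
|\pi(I_\ell)\cap\sigma(I_\ell)|+b<\kappa/2-b .
\]
Thus $f_\pi(w_\sigma)=0$, while $f_\pi(w_\pi)\neq0$. The polynomials $f_\pi$, $\pi\in\mathcal P$, are therefore linearly independent. They have degree at most $r$ in each variable, so $|\mathcal P|\leq(r+1)^s$.
\end{proof}

\subsection{Two counting lemmas}

The first lemma says that a dense subset of a product supports many independent functions. Let $N$ be a non-empty finite set, and let $\cF$ be a space of functions on $N$ that contains the constants. For $\cS\subseteq N^M$, let $\rk(\cS)$ be the dimension of the restriction of $\cF^{\otimes M}$ to $\cS$. The \emph{density} of $\cS$ is $|\cS|/|N|^M$.

\begin{lemma}\label{lem:tree}
Let $\rho>1$ and $0<\theta\leq1$. Suppose that $\rk(N')\geq\rho$ for every $N'\subseteq N$ of density at least $\theta$. If $\cS\subseteq N^M$ and $\rk(\cS)\leq\rho^{M-u}$ for a real number $u$, then $\cS$ has density at most $2^M\theta^u$.
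\end{lemma}

\begin{proof}
We use induction on $M$. If $M=0$ and $\cS$ is non-empty, then $\rk(\cS)=1$, so $u\leq0$ and the claim holds.

For $M\geq1$, let $\cS_j\subseteq N^{M-1}$ be the slice of $\cS$ with first coordinate $j$. Let $N^+=\{j:\rk(\cS_j)>\rho^{M-1-u}\}$. Suppose that $N^+$ has density at least $\theta$. Then it contains at least $\rho$ points at which a function in $\cF$ can take arbitrary prescribed values. So $\rk(\cS)$ is at least the sum of $\rk(\cS_j)$ over these points. This sum exceeds $\rho^{M-u}$, which is impossible.

Hence $N^+$ has density less than $\theta$. Every slice has $\rk(\cS_j)\leq\rk(\cS)$, and so has density at most $2^{M-1}\theta^{u-1}$ by induction. The slices with $j\notin N^+$ have density at most $2^{M-1}\theta^u$. The density of $\cS$ is thus at most $\theta\cdot2^{M-1}\theta^{u-1}+2^{M-1}\theta^u$.
\end{proof}

A \emph{variety} will mean a Zariski-closed subset of a complex affine space. We use the following standard facts \cite{Shaf,Hei}.
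\begin{itemize}
\item A product of irreducible varieties is irreducible. A generic affine subspace of codimension $c$ meets a non-empty variety of dimension $c$ in a non-empty finite set.
\item If $Y$ is irreducible and the polynomial $f$ does not vanish identically on $Y$, then all components of $Y\cap\{f=0\}$ have dimension $\dim Y-1$. Their degrees sum to at most $\deg Y\cdot\deg f$.
\item The image of an irreducible variety $Y$ under a polynomial map contains a non-empty open subset of its closure $Y'$. Every non-empty fiber has dimension at least $\dim Y-\dim Y'$.
\end{itemize}

For $Y\subseteq\C^v$, let $h_D(Y)$ be the dimension of the space of functions on $Y$ given by polynomials of degree less than $D$ \emph{in each variable}. Note that $h_D(Y\times Y')=h_D(Y)h_D(Y')$.

\begin{lemma}\label{lem:cut}
Let $Y\subseteq\C^v$ be irreducible, and let $Z$ be the common zero set in $Y$ of some polynomials of degree at most $\Delta<D$. Let $Z^*$ be the union of the components of $Z$ whose codimension in $Y$ is at least the integer $c$. Then
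\[
h_D(Z^*)\leq(v\Delta/D)^c\,h_D(Y).
\]
\end{lemma}

\begin{proof}
Let $X\subseteq\C^v$ be a variety. If $U$ is a finite-dimensional space of functions on $X$ and $z$ is a coordinate, then the dimensions of $0,\ U,\ U+zU,\ U+zU+z^2U,\ldots$ have non-increasing increments. Indeed, multiplication by $z$ maps each successive quotient onto the next. Applying this to one variable at a time gives
\[
h_{D-\Delta}(X)\geq(1-\Delta/D)^vh_D(X)\geq(1-v\Delta/D)\,h_D(X).
\]
Let $f$ have degree at most $\Delta$ and vanish identically on no component of $X$. Multiplication by $f$ is injective on polynomial functions on $X$, and its image vanishes on $\{f=0\}$. Therefore
\begin{equation}\label{eq:cut}
h_D(X\cap\{f=0\})\leq h_D(X)-h_{D-\Delta}(X)\leq(v\Delta/D)\,h_D(X).
\end{equation}

Start with $Y_0=Y$. Suppose that $i<c$, and that $Y_i$ contains $Z^*$ and has all its components of codimension $i$. Let $X$ be the union of the components of $Y_i$ that are not contained in $Z$. Then $X$ still contains $Z^*$, since a component of $Z$ cannot lie in a larger irreducible subset of $Z$. A generic linear combination $f$ of the equations of $Z$ vanishes identically on no component of $X$. Put $Y_{i+1}=X\cap\{f=0\}$. Using \eqref{eq:cut} for $i=0,\ldots,c-1$ proves the lemma.
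\end{proof}

\subsection{Columns that lie on a variety}\label{sec:variety}

For the rest of Section \ref{sec:lower}, we assume that $A$ is a counterexample to Theorem \ref{thm:circ}. Thus every $K$ columns have a left inverse that is computed with at most $s$ edges. Since $L\geq\log K$ and $K$ is large, we freely use inequalities that hold for all large $L$.

Let $k$ be the power of two with $K/4<k\leq K/2$. Then
\begin{equation}\label{eq:par}
k\leq s\leq kL,\qquad k\leq m\leq2^L,\qquad m\leq kL/1280 .
\end{equation}
A wiring with $m$ inputs, $k$ outputs and at most $s$ edges needs at most $2s$ other nodes. So there are at most
\begin{equation}\label{eq:wirings}
\big((m+k+2s)^2+1\big)^s\leq m^{5s}\leq2^{5kL^2}
\end{equation}
wirings to consider. We regard the weight vector of each as a point of $\C^s$.

Let $S,S'\in[n]^k$ be tuples whose $2k$ entries are distinct. Extend these entries to a set of size $K$, take a left inverse for that set, and keep the outputs that belong to $S'$. This gives a $k\times m$ matrix $B_{S,S'}$, computed with at most $s$ edges, such that
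\begin{equation}\label{eq:B}
B_{S,S'}A_S=0,\qquad B_{S,S'}A_{S'}=I_k .
\end{equation}
Fix one such circuit for each pair, in a way that does not depend on the order of the entries of $S$. If the $2k$ entries are not distinct, use the empty wiring and put $B_{S,S'}=0$. The first identity in \eqref{eq:B} then holds for all pairs.

For a non-empty set $N\subseteq[n]$ and a subspace $J\subseteq\C^m$, define
\[
r_N(J)=\E\,\rank\big(B_{S,S'}|_J\big),
\]
where $S$ and $S'$ are independent and uniform in $N^k$. A small value of $r_N(J)$ means that the decoders almost ignore $J$.

We say that $N$ is \emph{$d$-parametrized modulo $J$} if there are a polynomial map $\alpha:\C^d\to\C^m$ of degree at most $2^{4L}$ and points $t_j\in\C^d$ such that
\[
a_j-\alpha(t_j)\in J\qquad\text{for all }j\in N .
\]
Put $D=2^{L^3}$ and $\theta=2^{-L^{10}}$. We call the parametrization \emph{regular} if the points $t_j$ lie on an irreducible variety $\Gamma\subseteq\C^d$ with the following property. Any polynomial of degree less than $D$ in each variable that vanishes at $t_j$ for at least $\theta|N|$ indices $j\in N$ vanishes on all of $\Gamma$.

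\begin{lemma}\label{lem:reg}
Let $1\leq d\leq L^7$. Any $d$-parametrization of $N$ restricts to a regular one on some subset of size at least $2^{-3L^{17}}|N|$.
\end{lemma}

\begin{proof}
Start with $\Gamma=\C^d$. If a polynomial $f$ violates regularity, replace $\Gamma$ by the component of $\Gamma\cap\{f=0\}$ that contains $t_j$ for the most indices $j$, and keep only these indices. The dimension drops each time, so there are at most $d$ steps. Since $\deg f\leq dD$, the number of components in any step is at most $(dD)^d\leq2^{2L^{10}}$. Each step thus keeps a fraction at least $2^{-3L^{10}}$ of the indices.
\end{proof}

The next lemma shows that fast decoders cannot work from the parametrized part of the columns alone.

\begin{lemma}\label{lem:var}
Let $|N|\geq8k^2$ and $1\leq d\leq L^7$. If $N$ has a regular $d$-parametrization modulo $J$, then $r_N(J)>k/320$.
\end{lemma}

\begin{proof}
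Suppose that $r_N(J)\leq k/320$. For $\tau=(\tau_1,\ldots,\tau_k)\in\Gamma^k$, let $\alpha(\tau)$ be the matrix with columns $\alpha(\tau_i)$. For $S'=(j_1,\ldots,j_k)$, write $t_{S'}=(t_{j_1},\ldots,t_{j_k})$.

\emph{Step 1: fixing the wiring.} By Markov's inequality, $\rank(B_{S,S'}|_J)\leq k/80$ with probability at least $3/4$. The entries of $S,S'$ are distinct with probability at least $1-2k^2/|N|\geq3/4$. When both events occur, \eqref{eq:B} gives $\rank(B_{S,S'}\alpha(t_{S'})-I_k)\leq k/80$. So at least half of the tuples $S'$ admit a circuit with this property. By \eqref{eq:wirings}, one wiring serves a set of tuples $S'$ of density at least $2^{-5kL^2-1}$. Let $B(w)$ be its matrix, and define
\[
Z=\big\{(\tau,w)\in\Gamma^k\times\C^s:\ \rank(B(w)\alpha(\tau)-I_k)\leq k/80\big\}.
\]
For these tuples, the fiber of $Z$ over $t_{S'}$ is non-empty. Pass to a subset $\cS\subseteq N^k$ on which the fiber has constant dimension. There are $s+1$ possible dimensions, so we may assume that
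\begin{equation}\label{eq:dens}
\cS\text{ has density at least }2^{-6kL^2}.
\end{equation}

\emph{Step 2: the projection of $Z$ is small.} Let $g=\dim\Gamma$ and $\kappa=k/2$. We claim that the projection to $\Gamma^k$ of any irreducible variety $Z'\subseteq Z$ has dimension at most $kg-\kappa$.

Suppose not. In the function field of $Z'$, let $g_i\leq g$ be the transcendence degree of $\C(\tau_1,\ldots,\tau_i)$ over $\C(\tau_1,\ldots,\tau_{i-1})$. Then $\sum_i(g-g_i)<\kappa$, so there is a set $I$ of $\kappa$ positions with $g_i=g$. The field generated by the $\tau_i$ with $i\in I$ has transcendence degree $\kappa g$. Since $\Gamma^I$ is irreducible of this dimension, the projection of $Z'$ to $\Gamma^I$ contains a non-empty open set.

The images of this open set under the permutations of $I$ have a common point, again by irreducibility. Let $(\tau_i)_{i\in I}$ be such a point, and let $H$ have the columns $\alpha(\tau_i)$, $i\in I$. Let $B_I(w)$ consist of the rows of $B(w)$ indexed by $I$. For every $\kappa\times\kappa$ permutation matrix $P$, there is now a $w$ with
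\[
\rank\big(B_I(w)HP^{-1}-I_\kappa\big)\leq k/80=\kappa/40 .
\]
So Lemma \ref{lem:perm} applies to $G(w)=B_I(w)H$. As $K/8<\kappa\leq K/4$, it gives
\[
s\geq\frac{K(\log K-6)}{16\log\log K}.
\]
This contradicts the definition of $s$, and the claim follows.

\emph{Step 3: counting.} Choose an affine subspace $W\subseteq\C^s$ that meets the fiber over $t_{S'}$ in a non-empty finite set for every $S'\in\cS$. Put $Z_W=Z\cap(\Gamma^k\times W)$. A component of $Z_W$ that contains a point over such a $t_{S'}$ has a non-empty finite fiber, so it has the same dimension as its projection. By Step 2, its codimension in $Y=\Gamma^k\times\C^s$ is at least $s+k/2$.

The variety $Z_W$ is cut out of $Y$ by polynomials of degree at most $k(s+2^{4L})\leq2^{6L}$, in $kd+s\leq2^{2L}$ variables. Let $\rho=h_D(\Gamma)\leq D^d$, so that $h_D(Y)=\rho^kD^s$. Lemma \ref{lem:cut} gives
\begin{equation}\label{eq:small}
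h_D\big(\{t_{S'}:S'\in\cS\}\big)\leq\Big(\frac{2^{8L}}D\Big)^{s+k/2}\rho^kD^s\leq2^{16kL^2}D^{-k/2}\rho^k\leq D^{-k/4}\rho^k .
\end{equation}
The left side is at least $1$, so $\rho>1$. The right side is at most $\rho^{k-k/(4d)}$.

Let $\cF$ consist of the functions $j\mapsto f(t_j)$, where $f$ has degree less than $D$ in each variable. The left side of \eqref{eq:small} is then $\rk(\cS)$. By regularity, $\rk(N')=\rho$ for every $N'\subseteq N$ of density at least $\theta$. By Lemma \ref{lem:tree}, the density of $\cS$ is at most
\[
2^k\theta^{k/(4d)}\leq2^{k-kL^3/4}.
\]
This contradicts \eqref{eq:dens}.
\end{proof}

\subsection{How to find a variety in an arbitrary matrix?}\label{sec:find}

We now obtain a parametrization from the decoders themselves. The column $a_j$ lies in the kernel of $B_{S,S'}$ whenever $j$ occurs in $S$. We first show that a few such kernels nearly determine $a_j$, modulo a subspace that the decoders almost ignore. Each kernel is described by $s$ weights and serves $k$ columns at once. The number of parameters per column is therefore small.

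Fix a non-empty set $N\subseteq[n]$, and put $p=2L^4$. Choose a subspace $J\subseteq\C^m$ that maximizes
\begin{equation}\label{eq:J}
\frac{\dim J}L-r_N(J).
\end{equation}
This objective, like the one in the next proof, takes finitely many values, so a maximizer exists. Comparison with the zero subspace gives
\begin{equation}\label{eq:ignored}
r_N(J)\leq m/L\leq k/640 .
\end{equation}

Let $X=\C^m/J$. Write $\bar a_j$ for the image of $a_j$ in $X$, and $V$ for the image of $\ker B_{S,S'}$, where $S,S'$ are uniform in $N^k$. If a subspace $U\subseteq X$ has preimage $\tilde U\subseteq\C^m$, then
\[
\rank(B_{S,S'}|_{\tilde U})-\rank(B_{S,S'}|_J)=\dim U-\dim(U\cap V).
\]
The maximality of $J$ therefore implies
\begin{equation}\label{eq:spread}
\E\big[\dim U-\dim(U\cap V)\big]\geq\frac{\dim U}L\qquad\text{for every fixed subspace }U\subseteq X .
\end{equation}

\begin{lemma}\label{lem:int}
Let $j$ be uniform in $N$. Given $j$, let $V_1,V_2,\ldots$ be independent copies of $V$ conditioned on the first entry of $S$ being $j$. Then
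\[
\E\dim(V_1\cap\cdots\cap V_p)\leq3L^2 .
\]
\end{lemma}

\begin{proof}
If $k<2L$, then $m\leq2L^2$ and there is nothing to prove. Assume that $k\geq2L$. Let $W_0=X$, $W_q=V_1\cap\cdots\cap V_q$, and $\mu_q=\E\dim W_q$. We will show that
\begin{equation}\label{eq:decay}
\mu_q-\mu_{q+1}\geq\frac{\mu_q-2L^2}{2L^3}.
\end{equation}
This suffices, because it gives $\mu_p-2L^2\leq m\,(1-1/(2L^3))^p\leq2^Le^{-L}\leq1$.

We cannot apply \eqref{eq:spread} to $W_q$ itself, since $W_q$ and $V_{q+1}$ both depend on $j$. Instead we look for a fixed subspace that is nearly spanned by parts of a few copies of $W_q$. For $\beta>0$, let
\[
\Phi(\beta)=\max_{U\subseteq X}\big(\E\dim(W_q\cap U)-\beta\dim U\big),
\]
and let $U_\beta$ be a maximizer. Let $\beta_0\leq1/2$ be the power of two in $[L/k,2L/k)$. Then $\Phi(1)=0$ and $\Phi(\beta_0)\geq\mu_q-\beta_0m\geq\mu_q-2L^2$. Also, $\Phi(\beta)-\Phi(2\beta)\leq\beta\dim U_\beta$. There are at most $\log k\leq L$ powers of two in $[\beta_0,1/2]$. For one of them, $\beta$, the subspace $U=U_\beta$ satisfies
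\begin{equation}\label{eq:beta}
\beta\dim U\geq(\mu_q-2L^2)/L .
\end{equation}
For any subspace $U'\subseteq U$, the maximality of $U$ gives
\begin{equation}\label{eq:span}
\E\dim\big(U'+(W_q\cap U)\big)-\dim U'=\E\big[\dim(W_q\cap U)-\dim(W_q\cap U')\big]\geq\beta(\dim U-\dim U').
\end{equation}

Put $b=\lceil\beta^{-1}\ln2L\rceil$, so that $b\leq L/\beta\leq k$. Draw $S=(j_1,\ldots,j_k)$ and $S'$, and let $V$ be the resulting subspace. Given these, draw independent subspaces $W^{(1)},\ldots,W^{(b)}$, where $W^{(i)}$ has the law of $W_q$ given $j=j_i$. Unconditionally, the $W^{(i)}$ are independent copies of $W_q$. Since $V$ does not depend on the order of $S$, each pair $(W^{(i)},V)$ has the law of $(W_q,V_{q+1})$.

Let $U^*=\sum_{i\leq b}(W^{(i)}\cap U)$. Applying \eqref{eq:span} $b$ times, we get
\[
\E[\dim U-\dim U^*]\leq(1-\beta)^b\dim U\leq\frac{\dim U}{2L}.
\]
Taking images in $X/V$ shows that
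\[
\dim U-\dim(U\cap V)\leq\dim U-\dim U^*+\sum_{i=1}^b\big(\dim W^{(i)}-\dim(W^{(i)}\cap V)\big).
\]
Now take expectations and use \eqref{eq:spread}. This gives $b(\mu_q-\mu_{q+1})\geq\dim U/(2L)$. Together with $b\leq L/\beta$ and \eqref{eq:beta}, it proves \eqref{eq:decay}.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $J$ maximize \eqref{eq:J}. Then some $N'\subseteq N$ with $|N'|\geq2^{-L^7}|N|$ is $L^6$-parametrized modulo $J$.
\end{lemma}

\begin{proof}
Identify $X$ with a complement of $J$ in $\C^m$, and put $D_0=2^{3L}$.

\emph{Step 1: a formula for one column.} Let $B_1,\ldots,B_p$ be any of our finitely many chosen circuits, and let $V_\ell$ be the image of $\ker B_\ell$ in $X$. Let $G$ be the matrix of the linear map
\[
X\times J^p\to\C^{pk},\qquad(u,z_1,\ldots,z_p)\mapsto\big(B_\ell(u+z_\ell)\big)_{\ell\leq p}.
\]
Then $V_1\cap\cdots\cap V_p=\mathrm{pr}(\ker G)$, where $\mathrm{pr}$ is the projection to $X$. For each $r\leq pk$, fix generic matrices $P_r$ and $Q_r$ such that $P_rGQ_r$ is an invertible $r\times r$ matrix for each of the finitely many $G$ of rank $r$. For such a $G$, the matrix
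\[
\Pi=\det(P_rGQ_r)\,I-Q_r\,\mathrm{adj}(P_rGQ_r)\,P_rG
\]
is a non-zero multiple of a projection onto $\ker P_rG=\ker G$. For $r=0$ we take $\Pi=I$.

Fix also one generic matrix $R$ with $6L^2$ columns, such that $\mathrm{pr}\,\Pi R$ and $\mathrm{pr}\,\Pi$ have the same image whenever the latter has rank at most $6L^2$. If the intersection of the $V_\ell$ has dimension at most $6L^2$, then each of its vectors has the form
\begin{equation}\label{eq:formula}
\mathrm{pr}\,\Pi R\,\xi,\qquad\xi\in\C^{6L^2}.
\end{equation}
Once the $p$ wirings and the rank $r$ are specified, \eqref{eq:formula} is a fixed polynomial map in $\xi$ and the weights. Its degree is at most $pks+1\leq D_0$.

\emph{Step 2: sharing the weights among many columns.} Consider the grid $[k]^p$, and write its number of points as $4M$. It has $4pM/k$ axis-parallel lines. Place an independent uniform index $j(z)\in N$ at each point $z$. On each line, the indices form a tuple $S\in N^k$. Give the line its own independent uniform tuple $S'$, and hence a circuit $B_{S,S'}$ and a subspace $V$.

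The subspaces of the $p$ lines through $z$ all contain $\bar a_{j(z)}$. These lines meet only at $z$, so their subspaces have the joint law described in Lemma \ref{lem:int}. Call $z$ \emph{good} if their intersection has dimension at most $6L^2$. By Markov's inequality, each point is good with probability at least $1/2$. Hence, with probability at least $1/3$, at least $M$ of the $4M$ points are good. Fix the tuples $S'$ so that this holds for at least a third of the arrays $(j(z))_z$.

For each such array, record a set of $M$ good points, the wiring of every line, and the rank $r$ at each recorded point. By \eqref{eq:wirings}, the number of possible records is at most
\[
2^{4M}\cdot2^{20pL^2M}\cdot(pk+1)^M\leq\tfrac13\,2^{44L^6M}.
\]
Take the most frequent record, and restrict its arrays to the $M$ recorded points. This gives a set $\cS\subseteq N^M$ of density at least $2^{-44L^6M}$. By \eqref{eq:formula}, all the points $(\bar a_{j_1},\ldots,\bar a_{j_M})$ with $(j_1,\ldots,j_M)\in\cS$ lie in the image of a single polynomial map of degree at most $D_0$. The number of its variables is at most
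\[
s\cdot4pM/k+6L^2M\leq v:=9L^5M .
\]

Let $\cF$ consist of the functions $j\mapsto f(\bar a_j)$, where $f$ is a polynomial on $X$ of total degree at most $D_0$. A product of $M$ such polynomials pulls back to a polynomial in $v$ variables of degree at most $MD_0^2\leq vD_0^2$. Therefore
\[
\rk(\cS)\leq\binom{v+vD_0^2}v\leq D_0^{3v}=\rho^{M/2},\qquad\text{where }\rho=D_0^{54L^5}.
\]
Suppose that every subset of $N$ of density at least $2^{-100L^6}$ had $\rk\geq\rho$. Lemma \ref{lem:tree} would then bound the density of $\cS$ by $2^{M-50L^6M}$, which is too small. So there is a set $N_1\subseteq N$ with
\[
|N_1|\geq2^{-100L^6}|N|,\qquad\rk(N_1)<\rho .
\]

\emph{Step 3: the parametrization.} Let $d_1=108L^5$. The polynomials of degree at most $D_0$ in $d_1$ variables form a space of dimension at least $(D_0/d_1)^{d_1}\geq D_0^{d_1/2}=\rho$. So for every linear map $\lambda:X\to\C^{d_1}$, some non-zero polynomial of degree at most $D_0$ vanishes at $\lambda\bar a_j$ for all $j\in N_1$.

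For $N_2\subseteq N_1$ and $\delta\leq D_0$, consider the evaluation map $f\mapsto(f(\lambda\bar a_j))_{j\in N_2}$ on polynomials of degree at most $\delta$. Fix a generic $\lambda$, so that each of these finitely many maps has the largest rank that it has for any $\lambda$.

Let $N_2\subseteq N_1$ be non-empty. Let $f$ be a non-zero polynomial of least degree $\delta$ that vanishes at $\lambda\bar a_j$ for all $j\in N_2$. Then $1\leq\delta\leq D_0$, and some partial derivative $\partial_if$ is a non-zero polynomial. Let $\ell$ be a coordinate function on $X$. Perturb $\lambda$ to $\lambda_\epsilon(u)=\lambda u+\epsilon\,\ell(u)\,e_i$, where $e_i$ is the $i$-th unit vector. The evaluation map has constant rank for small $\epsilon$. Hence $f$ extends to a differentiable family $f_\epsilon$, of degree at most $\delta$, with $f_\epsilon(\lambda_\epsilon\bar a_j)=0$ for $j\in N_2$. Let $g_\ell$ be the derivative of $f_\epsilon$ at $\epsilon=0$. Differentiating gives
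\[
\partial_if(\lambda\bar a_j)\,\ell(\bar a_j)+g_\ell(\lambda\bar a_j)=0,\qquad j\in N_2 .
\]
Do this for every coordinate $\ell$, and collect the $g_\ell$ into a polynomial map $g:\C^{d_1}\to X$. If $j\in N_2$ and $\partial_if(\lambda\bar a_j)\neq0$, then $\bar a_j$ lies in the image of the map $(t,t')\mapsto t'g(t)$, with $t'\in\C$. This map has $d_1+1\leq L^6$ variables and degree at most $D_0+1\leq2^{4L}$.

At the remaining indices of $N_2$ the polynomial $\partial_if$ vanishes, and its degree is less than $\delta$. Start from $N_2=N_1$, and repeat the argument on the remaining indices. After at most $D_0$ steps, $N_1$ is covered by at most $D_0$ sets that are $L^6$-parametrized modulo $J$. The largest has size at least $2^{-100L^6-3L}|N|\geq2^{-L^7}|N|$.
\end{proof}

\subsection{Completing the proof}

Lemma \ref{lem:alg} parametrizes only a small subset of $N$, and the decoders for that subset need not ignore $J$. We therefore iterate, and use $\dim J$ to measure progress.

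\begin{proof}[Proof of Theorem \ref{thm:circ}]
We maintain a set $N$ that is $d$-parametrized modulo a subspace $J$. Initially $N=[n]$, $J=\C^m$, $d=1$ and $\alpha=0$. One round goes as follows.

First, use Lemma \ref{lem:reg} to shrink $N$ so that the parametrization is regular. As long as $d\leq L^7$ and $|N|\geq8k^2$, Lemma \ref{lem:var} gives $r_N(J)>k/320$.

Next, let $J'$ maximize \eqref{eq:J} for this $N$. By \eqref{eq:ignored}, $r_N(J')\leq k/640$. For any matrix $B$ we have $\rank(B|_J)\leq\rank(B|_{J'})+\dim J-\dim(J\cap J')$. Therefore
\begin{equation}\label{eq:drop}
\dim J-\dim(J\cap J')>k/640 .
\end{equation}

Finally, Lemma \ref{lem:alg} gives a set $N'\subseteq N$ that is $L^6$-parametrized modulo $J'$. The natural map
\[
\C^m/(J\cap J')\to\C^m/J\oplus\C^m/J'
\]
is injective, so it has a linear left inverse. Apply this left inverse to the pair of parametrizations, and lift the result linearly to $\C^m$. This does not increase the degree. So $N'$ is $(d+L^6)$-parametrized modulo $J\cap J'$. Replace $(N,J,d)$ by $(N',J\cap J',d+L^6)$.

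At the start of each of the first $L$ rounds, $d\leq1+(L-1)L^6\leq L^7$. Throughout these rounds,
\[
|N|\geq2^{L^{19}-L(3L^{17}+L^7)}\geq8k^2 .
\]
So all $L$ rounds can be carried out. By \eqref{eq:drop} and \eqref{eq:par}, they reduce $\dim J$ by more than $kL/640\geq2m$. This is impossible.
\end{proof}

\section{Upper bounds based on two-layer decoding and peeling}\label{sec:upper}

In this section, as in Section \ref{sec:def}, the decoder is told the support. The first construction follows the two-layer architecture of \cite{PLR}, with a Vandermonde outer layer. The inner layer in \cite{PLR} needs its first linear measurement to be non-zero. To cover all signals, we instead let a polynomial interfere with its derivative, in the spirit of vectorial phase retrieval \cite{RDN}. We use two classical facts \cite{BCS,Brent,Pan}. Division and exponentiation of power series to order $K$ take $\OO(K\log K)$ operations. A transposed Vandermonde system of order $K$ with distinct nodes can be solved in $\OO(K\log^2K)$ operations.

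\begin{proposition}\label{prop:two}
For all $n\geq K\geq2$, there is a matrix with at most $32K$ rows such that every $K$-sparse $x$ can be recovered up to a global phase, from $|Ax|$ and the support, in $\OO(K\log^2K)$ operations.
\end{proposition}

\begin{proof}
Put $z_\ell=\sum_jj^\ell x_j$ for $0\leq\ell<2K$. Let $f(u)=\sum_\ell z_\ell u^\ell$ and $g(u)=uf'(u)$. Let $M$ be the power of two in $[4K,8K)$. Measure $|f|$, $|g|$, $|f+g|$ and $|f+\bi g|$ at the $M$-th roots of unity.

These magnitudes give the values of $f\bar f$ and $g\bar f$ at the same points. On the unit circle, both products are Laurent polynomials with exponents strictly between $-2K$ and $2K$. So two fast Fourier transforms give their coefficients. If $f\bar f=0$, then $x=0$.

Otherwise write $f=cu^\nu f_0$ with $f_0(0)=1$. The ratio of the two Laurent polynomials is
\[
\frac{uf'}f=\nu+u\,(\ln f_0)' .
\]
A power series division, an integration and an exponentiation give $\nu$ and $f_0$. The constant coefficient of $f\bar f$ is $\sum_\ell|z_\ell|^2$, which gives $|c|$. We now know $z$ up to a global phase. Its first $K$ entries determine the values of $x$ on the support through a transposed Vandermonde system.
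\end{proof}

The second construction combines peeling with the union bound that is used for perfect hash families \cite{FK}.

\begin{proposition}\label{prop:hash}
For all $n\geq K\geq4$, there is a $0/1$ matrix with $\OO(K\log n)$ rows such that every $K$-sparse $x$ can be recovered from the phase-aware measurements $Ax$ in $\OO(K\log\log K)$ operations, by a program that depends on the support.
\end{proposition}

\begin{proof}
Put $k_0=K$, $\gamma_i=\max\{2,(K/k_i)^{1/3}\}$ and $k_{i+1}=k_i/\gamma_i$. We use one level for each $i$ with $k_i\geq1$, so there are $\OO(\log\log K)$ levels.

Hash $[n]$ uniformly into $b_i=\lceil11k_i\gamma_i\rceil$ bins, and insert the elements of a set $U$ with $|U|\leq k_i$ one by one. If more than $k_{i+1}$ of them end up in shared bins, then at least $q=\lfloor k_{i+1}/2\rfloor+1$ of them landed in an occupied bin. The probability of this is at most
\[
\Big(\frac{ek_i}q\cdot\frac{k_i}{b_i}\Big)^q\leq2^{-q}<2^{-k_i/(2\gamma_i)} .
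\]
There are at most $2^{2k_i\log n}$ sets $U$. Hence there is a family of $\lceil4\gamma_i\log n\rceil$ hash functions such that, for every $U$, one of them isolates all but at most $k_{i+1}$ elements of $U$. Measure the sum of the signal over each bin of each function. Level $i$ uses $\OO(k_i\gamma_i^2\log n)=\OO(2^{-i/3}K\log n)$ rows.

At level $i$, let $U$ be the part of the support whose values are still unknown, and use a hash function that is good for $U$. In each bin with exactly one element of $U$, subtract the known values. Each known value lies in only one bin, so the level takes $\OO(K)$ operations. At most $k_{i+1}$ values remain unknown, and none remain after the last level. The choices of hash functions depend only on the support.
\end{proof}

\section{Conclusion}

We have shown that $\OO(K)$ measurements, $\OO(K)$ decoding time and exact recovery of all $K$-sparse signals cannot be achieved together once $n$ exceeds a quasi-polynomial in $K$. The obstruction holds for every measurement matrix, and it remains when the support and the phases are revealed. In this regime, the possibility of failure in PhaseCode and related linear-time schemes cannot be removed by any choice of graph, modulation or decoding rule.

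Three questions remain open. The first is whether zero-error decoding in linear time is possible with $\OO(K)$ measurements when $n$ is a fixed power of $K$. Our argument does not reach this range, since the wirings can then outnumber the supports. The second is to close the gap between $K\log K/\log\log K$ and $K\log^2K$. The third concerns decoders that only approximate the signal, to which our algebraic argument does not apply.

\end{document}
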